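# Near-Optimal Simultaneous Estimation by Iterated Empirical Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In simultaneous estimation, one labeled sample must yield an estimate of the generalization error of every hypothesis in a class. Buescher and Kumar showed that whenever a "smooth" estimator can do this, so can a canonical estimator that knows nothing about the distribution. Their theorem is qualitative, and their estimator can need polynomially more samples than the one it replaces.

This paper finds the optimal risk of smooth estimation, up to logarithmic factors in the risk and the sample size, for every countable class of 0/1-valued hypotheses and every distribution of the sample points. One estimator, obtained by iterating empirical covers, attains this risk under all distributions at once. When prior knowledge is invariant under renaming the hypotheses, it is near-optimal among all estimators, smooth or not. We also find the price of not knowing the distribution: with $B$ times as many samples, risk $\epsilon$ becomes $\epsilon^{1-\Theta(1/B)}$ in the worst case, up to a logarithm. Finally, when the distances between hypotheses are to be estimated too, we use the Kahn–Kalai theorem of Park and Pham to match the optimal risk within a constant factor, at a polylogarithmic cost in samples.

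# 1 Introduction

Suppose that many fault detectors are to be compared on one record of labeled sensor readings. If there are enough detectors, some will fit the record by accident, and their error counts will mislead us. An engineer who knew the distribution of the readings could often recognize these accidents and correct for them. How much more data is needed by an engineer who does not know it? We show that, if both see a detector only through its outputs on the record, a logarithmic factor is essentially the whole price.

## 1.1 Smooth Simultaneous Estimation

Vapnik and Chervonenkis [2] determined when empirical errors converge simultaneously over a class $\mathcal H$. Buescher and Kumar [1] asked when *any* estimates converge simultaneously. They answered this for *smooth* estimators, which in the 0/1-valued case see a hypothesis only through its values on the sample. Such an estimator exists exactly when hypotheses that agree on a large sample are likely to have similar errors.

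Their canonical estimator replaces each hypothesis by a representative that agrees with it on the first $n$ sample points. It then tests the representative on the remaining points. There may be $2^n$ representatives. To match a smooth estimator that reaches accuracy $\epsilon$ from $n$ points, this argument therefore asks for about $n/\epsilon^2$ points, which is $n^2$ when $\epsilon=n^{-1/2}$.

The same pattern of covering once and then testing appears in model selection [5], in reductions from agnostic to realizable learning [6], and in recent work on uniform estimation under families of distributions [7], [8]. The bounds in each case pay for the size of an empirical cover. Example 4.1 shows that a polynomial loss from covering only once can be real.

## 1.2 Competing with Knowledge of the Distribution

For a known distribution, learnability is governed by metric entropy [3]. Dudley, Kulkarni, Richardson, and Zeitouni [4] showed that this fails when the distribution is only known to lie in a family. Thus no procedure can compete with every procedure that knows the distribution, and the comparison must be restricted.

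For noise-free learning, Darnstädt and Simon [9] compete on most distributions. Dughmi and Pour [10] compete with guarantees that can be certified from unlabeled data, and find that a quadratic increase in samples is sufficient and essentially necessary. For estimating a discrete distribution, one can compete with an estimator that knows it up to a renaming of the symbols [11], [12].

We use two comparisons, neither of which requires a certificate or uniform convergence. The first is with smooth estimators that know the distribution of the sample points. The second is with arbitrary estimators that know it up to a renaming of the hypotheses.

## 1.3 Contributions and Organization of this Paper

Our main result, Theorem 4.2, gives a single estimator $f^*$ such that, for every distribution $Q$ of the sample points,

$$R_m(f^*,Q)\le C\ln m\cdot R^{\rm sm}_n(Q),\qquad n\approx \frac{m}{2\ln m}.$$

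Here $R_m$ is the expected largest estimation error from $m$ points, and $R_n^{\rm sm}(Q)$ is the risk of the best smooth estimator designed for $Q$. The constant $C$ does not depend on $\mathcal H$. The theorem also gives a formula for these risks, and covers the second comparison as well.

The new idea is to take a representative of the representative, and to repeat. Each step halves the accidental fit. In the end the estimator pays for the metric entropy of $\mathcal H$ under the unknown $Q$, however large the empirical covers are.

Theorem 4.3 shows that the resulting tradeoff between samples and accuracy has the right exponent. Theorem 5.1 replaces the factor $\ln m$ in the risk by a constant when distances are to be estimated along with errors.

Section 2 gives definitions, and Section 3 gives lower bounds. Section 4 develops the iterated estimator, and Section 5 the constant-factor result. Section 6 states what remains open. The longer proofs are in the Appendix.

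# 2 Simultaneous Estimation of Errors

## 2.1 Risk and Smoothness

Let $\mathcal H=\{h_1,h_2,\ldots\}$ be a finite or countable class of measurable functions from $X$ to $\{0,1\}$. Let $P$ be a distribution on $X\times\{0,1\}$ with marginal $Q$ on $X$. Put

$$\mathrm{err}(P,h):=P[h(x)\ne y],\qquad d_Q(h,h'):=Q[h(x)\neq h'(x)].$$

A labeled sample $\vec s=(\vec x,\vec y)$ consists of $m$ independent draws from $P$. The *trace* of $h$ is the vector $h(\vec x)\in\{0,1\}^m$. An *estimator* assigns a number $f[\vec s,h]\in[0,1]$ to each $h$, measurably in $\vec s$.

**Definition 2.1.** *The* risk *of $f$ is*

$$R_m(f,P):=E\sup_{h\in\mathcal H}\bigl|f[\vec s,h]-\mathrm{err}(P,h)\bigr|.$$

*We write $R_m(f,Q)$ for the supremum of $R_m(f,P)$ over all $P$ with marginal $Q$.*

A pair $(\mathcal P,\mathcal H)$ is simultaneously estimable in the sense of [1] exactly when $\sup_{P\in\mathcal P}R_m(f,P)\to0$ for some $f$.

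**Definition 2.2.** *An estimator is* smooth *if it gives equal estimates to hypotheses with equal traces. We set*

$$R^{\rm sm}_m(Q):=\inf_{f\text{ smooth}}R_m(f,Q).$$

The estimator in this infimum may depend on $Q$. Our smooth estimators are smooth in the asymptotic sense of [1]. Conversely, an estimator that is smooth in that sense changes negligibly when each $h$ is replaced by the first hypothesis with the same trace, and it then satisfies Definition 2.2.

## 2.2 Symmetric Families

In the *coordinate model*, $X=\{0,1\}^I$ for a finite or countable $I$, and $h_j(x)$ is the $j$th coordinate of $x$. Any class can be put in this form by recording, at each point, the predictions of all its hypotheses.

**Definition 2.3.** *In the coordinate model, a family of distributions $P$, or of marginals $Q$, is* symmetric *if it is closed under permutations of finitely many coordinates.*

Any assumption that does not refer to the names of the hypotheses, such as a bound on covering numbers, defines a symmetric family. The smallest symmetric family containing $Q$ represents knowledge of $Q$ up to renaming.

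## 2.3 Other Conventions

The letters $C,C'$ denote absolute constants that may change from line to line. An *$s$-cover* is a subset of $\mathcal H$ that has a member within $d_Q$-distance $s$ of each hypothesis. Its least size, possibly infinite, is $N(s)$. Thus $N(s)=1$ for $s\ge1$.

# 3 Two Obstacles to Estimation

The first obstacle is that a trace may not determine the error.

**Definition 3.1.** *The* oscillation *on a sample of $n$ points is*

$$\omega_n(P):=E\sup\bigl\{|\mathrm{err}(P,h)-\mathrm{err}(P,h')|:h(\vec x)=h'(\vec x)\bigr\}.$$

*Its supremum over all $P$ with marginal $Q$ is $\omega_n(Q)$.*

In this notation, [1, Theorem 5.1] says that $(\mathcal P,\mathcal H)$ is smoothly simultaneously estimable if and only if $\sup_{P\in\mathcal P}\omega_n(P)\to0$.

The second obstacle is noise in the labels, which is present even when $Q$ is known.

**Definition 3.2.** *The* entropy rate *is*

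$$\phi_n(Q):=\max\Bigl\{n^{-1/2},\ \sup_{0<s\le1}\min\bigl(s,\sqrt{s\ln N(s)/n}\bigr)\Bigr\}.$$

Both $\omega_n$ and $\phi_n$ are nonincreasing in $n$.

**Lemma 3.1.** *Every estimator has $R_n(f,Q)\ge\phi_n(Q)/150$. Every smooth estimator has $R_n(f,P)\ge\omega_n(P)/2$.*

**Proof:** The second claim holds because hypotheses with equal traces receive the same estimate. The first is a standard use of Fano's inequality with local packings, as in [15], [16]. See the Appendix. □

For symmetric families, the oscillation limits every estimator.

**Lemma 3.2.** *If $\mathcal P$ is symmetric, then every estimator satisfies*

$$\sup_{P\in\mathcal P}R_n(f,P)\ge\tfrac12\sup_{P\in\mathcal P}\omega_n(P).$$

**Proof:** Fix $P\in\mathcal P$ and a finite set $J$ of coordinates. Draw $\vec s$ from $P^n$ and, independently, a uniform permutation $\sigma$ of $J$. Show the estimator the sample whose $j$th coordinate is coordinate $\sigma(j)$ of the original. Given $\sigma$, this is a sample from a member of $\mathcal P$ under which $h_j$ has error $\mathrm{err}(P,h_{\sigma(j)})$.

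Given $\vec s$, choose $a,b\in J$ so that $h_a$ and $h_b$ have equal traces and the largest possible gap in error. Let $\tau$ exchange $a$ and $b$. The permutations $\sigma$ and $\tau\circ\sigma$ are equally likely and show the estimator the same data. The correct answers at coordinate $\sigma^{-1}(a)$ differ by the gap. Hence the largest estimation error, averaged over $\sigma$, is at least half the gap. Take expectations and let $J$ increase to $I$. □

Together with [1, Theorem 5.1], this answers the opening question of [1] for symmetric families, without assuming smoothness.

**Corollary 3.1.** *For symmetric $\mathcal P$, the pair $(\mathcal P,\mathcal H)$ is simultaneously estimable if and only if $\sup_{P\in\mathcal P}\omega_n(P)\to0$.*

**Example 3.1.** Unrestricted knowledge of $Q$ cannot be matched.

(This example is adapted from [4].) Let the coordinates be independent, infinitely many with mean $\epsilon\in(0,1/2)$ and infinitely many with mean $1-\epsilon$. An estimator that knows which are which can treat each hypothesis as a constant function. Its risk is at most $\epsilon+n^{-1/2}$.

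However, every trace almost surely occurs among hypotheses of both kinds. With all labels zero, $\omega_n(P)=1-2\epsilon$ for every $n$. By Lemma 3.2, an estimator that does not know the names has worst-case risk at least $1/2-\epsilon$ at every sample size. □

# 4 Iterated Empirical Covering

We now show that these two obstacles are essentially the only ones.

## 4.1 Preliminaries

The analysis compares each hypothesis with a member of a fixed cover under $Q$. The estimator never learns this cover.

**Lemma 4.1.** *Let $n\ge2$ and $\phi_n(Q)\le\epsilon\le1$. Let $\delta$ be the power of two in $(\epsilon,2\epsilon]$, and let $\mathcal N$ be a smallest $\delta$-cover. Then $\ln|\mathcal N|\le n\epsilon$.*

*On a sample of $\ell\ge n/2$ points, the empirical estimates of $\mathrm{err}(P,c)$ and $d_Q(c,c')$, for $c,c'\in\mathcal N$, have expected largest deviation at most $C\epsilon\sqrt{n/\ell}\,\ln n$.*

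**Proof:** This is Dudley's chaining argument [18]. See the Appendix. □

We call the members of $\mathcal N$ *centers*. For each $h$, fix a center $\pi(h)$ within distance $\delta$ of $h$. A fixed hypothesis differs from its center at about $\delta m$ sample points at most. A hypothesis chosen after seeing the sample may differ from it at all of them.

## 4.2 An Iterated Canonical Estimator

**Procedure 4.1.** *The Iterated Canonical Estimator $f_B$.*

*Let $B\ge3$ be an integer and let $m\ge2B$. Put $n=\lfloor m/(2B)\rfloor$ and $k=\lceil\log_2m\rceil$.*

1. *Set aside disjoint blocks $T_1,\ldots,T_B$ of $n$ sample points each. Call the rest of the sample $V$.*
2. *Let $a_i(h)$ be the first hypothesis in $\mathcal H$ that agrees with $h$ on $T_i$.*
3. *Choose $i_1$ uniformly from $\{1,\ldots,B\}$, and each $i_{j+1}$ uniformly from the indices other than $i_j$. Put $g_0=h$ and $g_j=a_{i_j}(g_{j-1})$.*
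4. *Let $f_B[\vec s,h]$ be the empirical error of $g_k$ on $V$, averaged over the choice of $i_1,\ldots,i_k$.*

This estimator is deterministic and smooth, and it uses only the labels in $V$. Following one path takes $k$ searches for a consistent hypothesis. The estimator of [1] corresponds to one block and one step.

The key fact is that the paths lead to hypotheses that look like their centers on the sample.

**Lemma 4.2.** *Let $0<\delta<1$, let $\mathcal N$ be a finite $\delta$-cover, and let $\pi$ be as above. There is a random variable $W\ge0$, depending on $\vec x$, with*

$$EW\le\ln(B|\mathcal N|)+e\,m\,\delta^{1-3/B}$$

*and the following property. For every starting hypothesis $h$, the number of points of $V$ at which $g_k\ne\pi(g_k)$, averaged over the paths, is at most $2+2W$.*

**Proof:** Let $u$ be a trace that occurs on $T_i$, and let $g$ be the first hypothesis with that trace. Define two counts:

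- $w(i,u)$ is the least Hamming distance from $u$ to the trace of a center on $T_i$.
- $D(i,u)$ is the number of sample points outside $T_i$ at which $g\ne\pi(g)$.

Put

$$\lambda=1+\frac{2\ln(1/\delta)}{B-1},\qquad W=\ln\sum_{i,u}\delta^{w(i,u)}e^{\lambda D(i,u)}.$$

The trace of a center has $w=0$, so $W\ge0$.

Given the points of $T_i$, the hypothesis $g$ is fixed and the other points are independent. Hence $e^{\lambda D(i,u)}$ has conditional mean at most $\exp(\delta m(e^\lambda-1))$. Also,

$$\sum_u\delta^{w(i,u)}\le|\mathcal N|(1+\delta)^n\le|\mathcal N|e^{\delta m}.$$

By Jensen's inequality, $EW\le\ln(B|\mathcal N|)+\delta me^\lambda$. This gives the stated bound, since $2/(B-1)\le3/B$.

By the definition of $W$, for all $i$ and $u$ at once,

$$\lambda D(i,u)\le w(i,u)\ln(1/\delta)+W.\tag{1}$$

Now fix the sample and $h$. Let $D_j$ be the number of points outside $T_{i_j}$ at which $g_j\ne\pi(g_j)$. On average, the next block contains at most $D_j/(B-1)$ of these points. Their number bounds $w$ for the trace of $g_j$ on that block. Writing $\bar D_j$ for the average over paths, we obtain from (1)

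$$\bar D_{j+1}\le\frac{\ln(1/\delta)}{\lambda(B-1)}\bar D_j+\frac W\lambda\le\frac12\bar D_j+W.$$

Since (1) holds for all traces, revisiting a block causes no difficulty. Finally, $\bar D_1\le m$, so $\bar D_k\le2^{1-k}m+2W\le2+2W$. □

## 4.3 Characterizing the Risk

**Theorem 4.1.** *For every $P$ with marginal $Q$,*

$$R_m(f_B,P)\le k\,\omega_n(P)+C\bigl(\phi_m(Q)\ln m+\phi_m(Q)^{1-3/B}\bigr).$$

**Proof:** Write $\phi=\phi_m(Q)$. Since the risk is at most one, we may assume $\phi<1/2$. Take $\delta$ and $\mathcal N$ from Lemma 4.1, with $m$ in place of $n$ and $\epsilon=\phi$. Then $\delta\le2\phi<1$.

Let $\Omega_i$ be the supremum of the gaps in error between hypotheses that agree on $T_i$. Thus $E\Omega_i=\omega_n(P)$. Let $\Delta$ be the largest deviation between the empirical error of a center on $V$ and its true error. As $|V|\ge m/2$, Lemma 4.1 gives $E\Delta\le C\phi\ln m$.

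Step $j$ of a path changes the true error by at most $\Omega_{i_j}$, and each $i_j$ is uniform. Replacing $g_k$ by $\pi(g_k)$ changes the true error by at most $\delta$. By Lemma 4.2, it changes the averaged empirical error by at most $(2+2W)/|V|$. Therefore

$$\sup_h|f_B[\vec s,h]-\mathrm{err}(P,h)|\le\frac kB\sum_{i=1}^B\Omega_i+\delta+\Delta+\frac{4+4W}{m}.$$

Take expectations, and use $\ln|\mathcal N|\le m\phi$ and $\ln B\le\sqrt m\le m\phi$. □

Let $f^*$ denote $f_B$ with $B=\lceil\ln m\rceil$. It has no parameters to tune.

**Theorem 4.2.** *Let $m\ge8$ and $n=\lfloor m/(2\lceil\ln m\rceil)\rfloor$.*

*(i) For every $\mathcal H$ and every $Q$,*

$$\frac{\omega_m(Q)+\phi_m(Q)}{C}\le R^{\rm sm}_m(Q)\le R_m(f^*,Q)\le C\ln m\,\bigl(\omega_n(Q)+\phi_m(Q)\bigr)\le C'\ln m\cdot R^{\rm sm}_n(Q).$$

*(ii) Let $\mathcal Q$ be a symmetric family of marginals, and let $R_m(\mathcal Q)=\inf_f\sup_{Q\in\mathcal Q}R_m(f,Q)$, where the infimum is over all estimators. Then*

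$$\frac1C\sup_{Q\in\mathcal Q}\bigl(\omega_m(Q)+\phi_m(Q)\bigr)\le R_m(\mathcal Q)\le C\ln m\sup_{Q\in\mathcal Q}\bigl(\omega_n(Q)+\phi_m(Q)\bigr),$$

*and $\sup_{Q\in\mathcal Q}R_m(f^*,Q)\le C'\ln m\cdot R_n(\mathcal Q)$.*

**Proof:** Since $\phi_m\ge m^{-1/2}$ and $B\ge\ln m$, we have $\phi_m^{-3/B}\le e^{3/2}$. Theorem 4.1 then bounds the risk of $f^*$ by $C\ln m\,(\omega_n+\phi_m)$. The rest of (i) follows from Lemma 3.1, applied at sizes $m$ and $n$, and from $\phi_m\le\phi_n$. For (ii), also apply Lemma 3.2 to the family of all $P$ with marginal in $\mathcal Q$. □

In particular, if some smooth estimator designed for $Q$ has risk $O(m^{-\alpha})$, then $f^*$ has risk $O(m^{-\alpha}\ln^{1+\alpha}m)$.

**Example 4.1.** Covering once can lose a polynomial factor.

Fix a large $n$ and put $\epsilon=n^{-1/2}$. A sample point consists of a flag, raised with probability $(\ln n)/n$, and independent noise bits $\xi_{b,j}$ of mean $\epsilon$, for $b\in\{0,1\}$ and $j\ge1$. Let $h_{b,j}$ equal $b$ at flagged points and $b\oplus\xi_{b,j}$ elsewhere.

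Two hypotheses form a $2\epsilon$-cover, so $\phi_n\le2\epsilon$. A flagged point reveals $b$, so $\omega_n\le2\epsilon+1/n$. Thus $f^*$ has risk $O(\epsilon\ln n)$ from $O(n\ln n)$ points.

Let all labels be zero. The empirical estimator has risk near one at every sample size, because some $h_{0,j}$ equals one at all unflagged sample points.

Now consider the estimator of [1], with its cover built from $n'$ of the $m$ points. If $n'\le n/(2\ln n)$, then with probability at least $1/2$ none of them is flagged. Hypotheses of both kinds then share a representative, and the risk is bounded away from zero.

If $n'$ is larger, then with probability near one the cover has at least $2^{n/(4\ln n)}$ members. Their noise bits at the test points are independent. Each member has probability at least $e^{-n/(8\ln n)}$ of being noisy at the first $\lfloor n/(4\ln^2n)\rfloor$ unflagged test points, or at all of them if there are fewer. With probability near one, some member is. The risk is therefore at least

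$$\frac1C\min\Bigl(1,\frac n{m\ln^2n}\Bigr)-\epsilon.$$

However the sample is split, covering once needs at least $n^{3/2}/(C\ln^3n)$ points to reach risk $O(\epsilon\ln n)$. □

## 4.4 The Price of Not Knowing the Distribution

For $m=2Bn$, Theorem 4.1 and Lemma 3.1 give

$$R_m(f_B,Q)\le C\ln m\cdot R_n^{\rm sm}(Q)^{1-3/B}.\tag{2}$$

No estimator can improve the form of this exponent.

**Theorem 4.3.** *Consider the coordinate model with $I$ infinite. Let $n\ge2$ and $B\ge1$ be integers, and put $\epsilon=n^{-1/2}$. There are marginals $Q_1,\ldots,Q_M$, each with $R_n^{\rm sm}(Q_j)\le C\epsilon$, such that every estimator has*

$$\max_jR_{Bn}(f,Q_j)\ge\frac{\epsilon^{1-1/(12B)}-\epsilon}{20}.$$

**Proof:** See the Appendix.

Thus, to come within a polylogarithmic factor of $R_n^{\rm sm}(Q)$ for all $Q$, a number of samples of order $n\ln n/\ln\ln n$ is necessary and sufficient. To come within a constant factor, order $n\ln n$ is necessary.

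# 5 Estimation Within a Constant Factor

The factor $k$ in Theorem 4.1 arises because the true error may move at each step of a path. We now avoid this loss in the problem of estimating all the errors together with all the distances $d_Q(h,h')$. Estimation of these distances is studied in [7].

## 5.1 Errors and Distances

The *joint risk* of such an estimator is its expected largest deviation over all errors and all distances. We call the estimator smooth if its estimates depend on hypotheses only through their traces.

**Definition 5.1.** *The* width *on a sample of $n$ points is*

$$r_n(Q):=E\sup\{d_Q(h,h'):h(\vec x)=h'(\vec x)\}.$$

*We put $\epsilon_n(Q):=\max\{r_n(Q),\phi_n(Q)\}$.*

The condition $r_n\to0$ is the shrinking width property [13]. Always $\omega_n(Q)\le r_n(Q)$. Equality holds if $\mathcal H$ is closed under exclusive or: take all labels zero and compare $h\oplus h'$ with the zero function.

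## 5.2 Cleaning a Trace

Fix $n\ge2$. For each $Q$, fix the centers $\mathcal N_Q$ and the map $\pi_Q$ given by Lemma 4.1 with $\epsilon=\epsilon_n(Q)$. We shall approximately recover the trace of $\pi_Q(h)$ from the trace of $h$, although the two may differ almost everywhere.

The *table* of $\vec x\in X^m$ is the list of distinct traces, in the order in which they first occur along $h_1,h_2,\ldots$. There are finitely many possible tables. The next lemma says that any two good explanations of a table agree about the traces of the centers.

**Lemma 5.1.** *There is an absolute $m_0$ with the following property. If $m\ge m_0$ and $m\ge8n\ln^4m$, then each $Q$ can be assigned a set of* good *samples in $X^m$ such that:*

*(i) A sample drawn from $Q^m$ is good for $Q$ outside an event of probability at most $C/m$.*

*(ii) Suppose that $\vec x^1$ and $\vec x^2$ are good for $Q^1$ and $Q^2$, respectively, and have the same table. If $h^1(\vec x^1)=h^2(\vec x^2)$, then the traces $\pi_{Q^1}(h^1)(\vec x^1)$ and $\pi_{Q^2}(h^2)(\vec x^2)$ differ in at most $Cm\max_j\epsilon_n(Q^j)$ positions.*

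**Proof:** See the Appendix.

The proof finds a hypothesis near each of the two centers such that the two agree exactly on a random subsample. On that subsample, they also differ from the centers at few points. A single representative then links the two explanations.

**Procedure 5.1.** *The Cleaning Estimator.*

*Make the choices in Steps 1 and 2 in advance, for each possible table.*

1. *Consider the pairs $(Q',\vec x')$ such that $\vec x'$ is good for $Q'$ and has this table. Choose one for which $\epsilon_n(Q')$ is at most twice the infimum over these pairs.*
2. *For each trace $u$ in the table, choose $h'$ with $h'(\vec x')=u$. The* cleaned trace *of $u$ is $\pi_{Q'}(h')(\vec x')$. If there is no pair in Step 1, leave $u$ unchanged.*
3. *Given $\vec s$, clean all traces using the table of $\vec x$. Estimate each error by the fraction of positions where the cleaned trace differs from $\vec y$. Estimate each distance by the fraction where the two cleaned traces differ.*

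The infimum in Step 1 is at least $n^{-1/2}$, so the choice is possible. The estimator is smooth. It is measurable because it depends only on the table, the traces, and the labels.

## 5.3 Characterizing the Joint Risk

**Theorem 5.1.** *For every $\mathcal H$, every $Q$, and every $n\ge2$, the following hold.*

*(i) Every smooth estimator that uses $n$ points, even one designed for $Q$, has worst-case joint risk at least $\epsilon_n(Q)/150$ over the distributions with marginal $Q$.*

*(ii) The Cleaning Estimator, which does not depend on $Q$ and can be run with $m\le Cn\ln^4(2n)$ points, has joint risk at most $C\epsilon_n(Q)$ for every such distribution.*

**Proof:** If $h$ and $h'$ have equal traces, a smooth estimator gives the same answer for $d_Q(h,h')$ and for $d_Q(h,h)=0$. Its joint risk is therefore at least $r_n(Q)/2$. With Lemma 3.1, this proves (i).

For (ii), take the least $m$ allowed by Lemma 5.1, and write $\epsilon=\epsilon_n(Q)$. If $\vec x$ is good for $Q$, then $(Q,\vec x)$ is one of the pairs in Step 1, so $\epsilon_n(Q')\le2\epsilon$. By Lemma 5.1(ii), the cleaned trace of every $h$ is within $C\epsilon m$ positions of $\pi_Q(h)(\vec x)$.

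Each estimate is thus within $C\epsilon$ of the corresponding empirical quantity for the centers. By Lemma 4.1 and $m\ge n\ln^2n$, these quantities have expected largest deviation at most $C\epsilon$. Passing from centers back to hypotheses costs at most $2\delta\le4\epsilon$. Samples that are not good contribute at most $C/m\le C\epsilon$. □

The marginals in Theorem 4.3 also satisfy $\epsilon_n(Q_j)\le Cn^{-1/2}$. Hence the factor $\ln^4(2n)$ cannot be replaced by $o(\ln n)$.

# 6 Concluding Remarks

For 0/1-valued hypotheses, oscillation and metric entropy determine the risk of smooth simultaneous estimation up to logarithmic factors. For symmetric families, they determine the minimax risk among all estimators in the same sense. Iterating the empirical cover attains these rates without prior knowledge. As in [1], approximately minimizing the estimate gives a learner whose expected excess error is at most twice the estimation risk, plus the tolerance of the minimization.

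Several questions remain. We do not know whether the risk in Theorem 4.2 can be matched within a constant factor, at a polylogarithmic cost in samples, when only errors are estimated. The best overhead in Theorem 5.1 lies between orders $\ln n$ and $\ln^4n$, and we have no efficient version of the Cleaning Estimator. Our results do not cover real-valued hypotheses, or the power of nonsmooth estimators on families that are not symmetric.

# Appendix

Both remaining lower bounds use the following form of Fano's method.

**Lemma A.1.** *Let $M\ge2$. Suppose that $n\,\mathrm{KL}(P_j\|P_0)\le\frac13\ln M$ for $j=1,\ldots,M$, and that*

$$\sup_h|\mathrm{err}(P_i,h)-\mathrm{err}(P_j,h)|\ge\Delta\qquad(1\le i<j\le M).$$

*Then every estimator has $\max_{j\ge1}R_n(f,P_j)\ge\Delta/20$.*

**Proof:** Choose $j$ uniformly. Its mutual information with the sample is at most $\frac13\ln M$. If some test for $j$ failed with probability at most $0.1$, Fano's inequality would make this information at least $0.9\ln M-0.33>\frac13\ln M$. So every test fails with probability more than $0.1$. The test that selects the vector of errors nearest to the estimates fails only when the largest estimation error is at least $\Delta/2$. □

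**Proof of Lemma 3.1.** Write $R=R_n(f,Q)$. First let the label equal $h_1(x)$ with probability $(1+\gamma)/2$ or $(1-\gamma)/2$, where $\gamma=1/(3\sqrt n)$. Each of these distributions has divergence at most $\gamma^2$ from fair labels. Lemma A.1 gives $R\ge1/(60\sqrt n)$.

Next, let $M\ge2$ hypotheses $g_1,\ldots,g_M$ be pairwise more than $s$ apart and within $2s$ of some $g_0$. Under $P_j$, let the label equal $g_j(x)$ with probability $(1+\gamma)/2$, where

$$\gamma=\min\Bigl\{\frac12,\sqrt{\frac{\ln M}{18ns}}\Bigr\}.$$

Then $\mathrm{err}(P_j,h)=(1-\gamma)/2+\gamma d_Q(h,g_j)$, and

$$\mathrm{KL}(P_j\|P_0)=d_Q(g_j,g_0)\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le6s\gamma^2.$$

Lemma A.1 applies with $\Delta=\gamma s$, so $100R\ge\min(s,\sqrt{s\ln M/n})$.

For $s>100R$, it follows that $\ln M\le n(100R)^2/s$. A maximal separated subset of a ball covers that ball, so

$$\ln N(s)\le\ln N(2s)+n(100R)^2/s.$$

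Summing over $s,2s,4s,\ldots$ gives $\ln N(s)\le2n(100R)^2/s$. Hence $\phi_n(Q)\le150R$. □

**Proof of Lemma 4.1.** By Definition 3.2, $\ln N(s)\le n\epsilon^2/s$ for $s>\epsilon$. This gives the bound on $|\mathcal N|$.

We use a standard consequence of Bernstein's inequality [17, Chapter 2]. For $M$ functions with values in $[-1,1]$ and second moments at most $v$, the expected largest deviation of their averages over $\ell$ points is at most

$$C\Bigl(\sqrt{v\ln(2M)/\ell}+\ln(2M)/\ell\Bigr).\tag{3}$$

A single center contributes at most $\ell^{-1/2}\le\epsilon\sqrt{n/\ell}$, which settles the case $\delta\ge1$. Otherwise write $\delta=2^{-J}$. Take smallest $2^{-j}$-covers $\mathcal N_j$ for $0\le j\le J$, with $\mathcal N_J=\mathcal N$. Link each member of $\mathcal N_j$ to a member of $\mathcal N_{j-1}$ within $2^{1-j}$ of it.

Along these links, the indicators of $c(x)\ne y$ and of $c(x)\ne c'(x)$ telescope. At level $j$ there are $M\le2|\mathcal N_j|^2$ increments, each with second moment at most $2^{2-j}$. Since $n\epsilon^2\ge1$, we have $\ln(2M)\le C2^jn\epsilon^2$. Since $2^j\epsilon<1$ and $n/\ell\le2$, the bound (3) is at most $C\epsilon\sqrt{n/\ell}$. There are $J\le\frac12\log_2n$ levels. □

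**Proof of Theorem 4.3.** The construction uses nearly constant independent coordinates, as in [4]. Put

$$p=\epsilon^{1-1/(12B)},\qquad M=\lceil\epsilon^{-pn/4}\rceil\ge2.$$

Under $Q_0$, the first $M$ coordinates are independent with mean $\epsilon$, and the others are zero. Obtain $Q_j$ by raising the mean of coordinate $j$ to $p$.

Draw $n$ points from $Q_j$. The trace of $h_j$ has at least $pn/2$ ones, except with probability at most $e^{-pn/8}$. When it does, some other hypothesis shares that trace with probability at most $(M-1)\epsilon^{pn/2}\le\epsilon^{pn/4}$. As $pn\ge\sqrt n$, the trace of $h_j$ is unique except with probability at most $C\epsilon$.

Define a smooth estimator for $Q_j$ as follows. If $h$ has the trace of $h_j$, report its empirical error. Otherwise report the fraction of labels equal to one. Every other hypothesis is within $\epsilon$ of the zero function, so this estimator has risk at most $C\epsilon$ for every labeling. The same facts give $r_n(Q_j)\le C\epsilon$, and Lemma 3.1 gives $\phi_n(Q_j)\le C\epsilon$.

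For the lower bound, let all labels be zero. The vectors of errors under $Q_1,\ldots,Q_M$ are $p-\epsilon$ apart, and

$$Bn\,\mathrm{KL}(Q_j\|Q_0)\le Bnp\ln\frac p\epsilon=\frac{pn}{12}\ln\frac1\epsilon\le\frac13\ln M.$$

Apply Lemma A.1 at sample size $Bn$. □

**Proof of Lemma 5.1.** We use the following form of the theorem of Park and Pham [14].

**Theorem A.1.** *There is an absolute $K\ge1$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set $U$, with $|U|\ge2$. Suppose that a random subset of $U$, containing each element independently with probability $p\in(0,1)$, includes a member of $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ includes a member of $\mathcal G$, and*

$$\sum_{G\in\mathcal G}\Bigl(\frac p{K\ln|U|}\Bigr)^{|G|}\le\frac12.$$

Write $[m]=\{1,\ldots,m\}$, and put

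$$\theta=\ln^{-3}m,\qquad\kappa=28K\ln m,\qquad L=\lceil6\kappa\rceil.$$

We take $m_0$ large enough that $\theta\le1/2$ and $L\le m$, and enlarge it once more in Step 4. Let $T\subseteq[m]$ contain each position independently with probability $\theta$.

In Steps 1 and 2, fix $Q$, write $\epsilon=\epsilon_n(Q)$, and drop the subscript from $\mathcal N$ and $\pi$. We shall use

$$\delta\le2\epsilon,\qquad\ln|\mathcal N|\le\epsilon m,\qquad\ln m\le\sqrt m\le\epsilon m.$$

A sample is *good* if it satisfies conditions (G1), (G2), and (G3) below.

**Step 1: Random subsamples.** The first two conditions require that each of the following hold with probability at least $0.99$ over $T$.

(G1) Any two hypotheses that agree on $T$ are within $2\epsilon$ of each other.

(G2) Let $u$ be any trace occurring on $T$, let $g$ be the first hypothesis with that trace, and let $c$ be any center. If $u$ differs from $c$ at $w$ positions of $T$, then the number of positions outside $T$ where $g\ne c$ is at most

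$$2m\,d_Q(g,c)+w\ln m+2\epsilon m.$$

Draw $\vec x$ and $T$ independently. Since $\theta m\ge8n\ln m$, Chernoff's bound shows that $|T|\ge n\lceil\log_2m\rceil$ except with probability at most $1/m$. By Markov's inequality, each group of $n$ points has the property in (G1) with probability at least $1/2$. Disjoint groups are independent, and one successful group suffices. So the property fails for $T$ with probability at most $2/m$.

For (G2), condition on $T$ and its sample points. For fixed $u$ and $c$, the count $D$ in question satisfies $Ee^D\le\exp(2m\,d_Q(g,c))$. The stated bound thus fails with probability at most $m^{-w}/(m|\mathcal N|)$. Since $\sum_um^{-w}\le(1+1/m)^m\le e$, the total failure probability is at most $e/m$.

By Markov's inequality over $\vec x$, conditions (G1) and (G2) hold except with probability at most $C/m$.

**Step 2: Repairs.** We place the sample inside a larger ghost sample, in the manner of [2]. A *pool* is an array of points of $X$ indexed by $U=[m]\times[L]$. For a hypothesis $h$, let $F(h)\subseteq U$ be the set of positions where $h\ne\pi(h)$.

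Fix a center $c$. A *state* is a pair $A^+\subseteq A\subseteq U$. Its *residual family* is

$$\{F(h)\setminus A:\ \pi(h)=c,\ F(h)\cap A=A^+\}.$$

Call the state *free* if, with probability at least $0.99$, a uniformly random subset of $U$ is disjoint from some member of this family.

Suppose a state is not free. Then a random subset of density $1/14$ includes a member of the residual family with probability less than $1/2$. Otherwise the union of seven independent such subsets, whose density is at most $1/2$, would include one with probability at least $1-2^{-7}$. Taking complements would show that the state is free.

Since $|U|\le m^2$, Theorem A.1 gives a family $\mathcal G$ such that every residual set includes some $G\in\mathcal G$, and

$$\sum_{G\in\mathcal G}\kappa^{-|G|}\le\frac12.\tag{4}$$

The sets $G$ are nonempty by (4). Discarding unneeded ones, we may assume they avoid $A$. Fix $\mathcal G$ as a function of the state and its residual family.

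A *history* starts from the empty state and makes finitely many moves of two kinds.

- A *query* adds one new position to $A$, and may or may not add it to $A^+$.
- A *repair*, allowed only at a state that is not free, adds some $G\in\mathcal G$ to both $A$ and $A^+$.

Let $q$ be the number of queries in a history and $O$ the union of its repairs. A history for the center $\pi(h)$ *follows* $h$ if $A^+=F(h)\cap A$ throughout. Such a history can be extended, still following $h$, by a query at any new position. If its state is not free, it can likewise be extended by a repair.

We can now state the last condition, in which $C_1$ is an absolute constant.

(G3) For every $h$ there is a pool containing $x_1,\ldots,x_m$ at positions $S=\{(t,\rho_t):t\in[m]\}$ such that every history that follows $h$ satisfies

$$|O\cap S|\le C_1(\epsilon m\ln^2m+q\ln m).\tag{5}$$

To show that (G3) is likely, draw the whole pool independently from $Q$. Then draw each $\rho_t$ independently and uniformly from $[L]$, and let $x_t$ be the point at $(t,\rho_t)$.

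Give a history the weight $(8|U|)^{-q}\kappa^{-|O|}$. From any state, the available queries have total weight at most $1/4$, and the repairs at most $1/2$ by (4). So all histories for one center have total weight at most $\sum_{j\ge0}(3/4)^j=4$.

The collection of histories is determined by the pool and does not depend on $\rho$. If $O$ has $o_t$ positions in row $t$, then

$$E_\rho L^{|O\cap S|}=\prod_t\Bigl(1+\frac{(L-1)o_t}{L}\Bigr)\le2^{|O|}.$$

Consequently,

$$E\sum_{c\in\mathcal N}\ \sum_{\text{histories}}(8|U|)^{-q}(2\kappa)^{-|O|}L^{|O\cap S|}\le4|\mathcal N|.$$

With probability at least $1-1/m$, every term is at most $4m|\mathcal N|$. As $L\ge2e\kappa$, every history then satisfies

$$|O\cap S|\le|O\setminus S|\ln(2\kappa)+q\ln(8|U|)+\ln(4m|\mathcal N|).\tag{6}$$

Outside a set of samples of probability at most $2/m$, this event has conditional probability at least $1/2$ given $\vec x$. Fix such a sample and any $h$. The ghost points are still independent draws from $Q$. So $|F(h)\setminus S|\le3\delta Lm$ with conditional probability at least $2/3$, and some pool has both properties.

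For a history that follows $h$, we have $O\subseteq F(h)$. Thus (6) implies (5) in this pool. This proves part (i) of the lemma.

**Step 3: A common pattern.** Take the data in part (ii), and now write $\epsilon=\max_j\epsilon_n(Q^j)$. For $j=1,2$, let $c^j=\pi_{Q^j}(h^j)$, and let $v^j$ be its trace on $\vec x^j$. We must bound the size of

$$E_0=\{t\in[m]:v^1_t\ne v^2_t\}.$$

Fix pools for $h^1$ and $h^2$ as in (G3), and identify the sample positions in each with $[m]$. We build two histories, following $h^1$ and $h^2$, while revealing $T$ gradually. Denote their sets by $A_j,A_j^+,O_j$, and at each moment put

$$E=E_0\cup(O_1\cap[m])\cup(O_2\cap[m]).$$

Repeat the following, breaking ties by a fixed rule.

1. For each position of $E$ not yet examined, reveal whether it lies in $T$.
2. For $j=1,2$, query in history $j$ every position of $E\cap T$ that is not in $A_j$.
3. If both states are free, stop. Otherwise repair one that is not.

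The process stops, since each repair enlarges a subset of a finite pool. At the end, $A_j\cap[m]\subseteq E$ and $E\cap T\subseteq A_j$. Put $q=|E\cap T|$. Each history has at most $q$ queries, so (5) gives

$$|E|\le|E_0|+2C_1(\epsilon m\ln^2m+q\ln m).\tag{7}$$

Each revealed position lies in $T$ with conditional probability $\theta$. By optional stopping, $2^q(1+\theta)^{-|E|}$ has mean one. Hence, with probability at least $0.99$,

$$q\le2\theta|E|+7.\tag{8}$$

Given the course of the process, the positions outside $E$ still lie in $T$ independently with probability $\theta\le1/2$. So $T\setminus E$ can be coupled to lie inside a uniformly random subset of either pool. Both final states are free. For each $j$, with probability at least $0.99$, there is therefore a hypothesis $\tilde h^j$ with center $c^j$ that agrees with $h^j$ on $A_j$ and with $c^j$ on $T\setminus E$.

The traces of $\tilde h^1$ and $\tilde h^2$ on their respective samples agree on all of $T$. On $T\cap E$ both equal the common trace of $h^1$ and $h^2$. On $T\setminus E$ they equal $v^1$ and $v^2$, which coincide there. This common pattern differs from each $v^j$ in at most $q$ positions of $T$.

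**Step 4: Comparing the centers.** Consider the event (8) and, for each $j$, the existence of $\tilde h^j$ and the properties in (G1) and (G2). These seven events each have probability at least $0.99$. Fix a $T$ for which all of them hold.

Let $z$ be the first entry of the common table that has the common pattern on $T$. For each $j$, it is the trace on $\vec x^j$ of the first hypothesis $g^j$ with that pattern. By (G1), $g^j$ is within $2\epsilon$ of $\tilde h^j$ under $Q^j$, and hence within $4\epsilon$ of $c^j$. By (G2), $z$ differs from $v^j$ in at most $q+q\ln m+10\epsilon m$ positions. The triangle inequality gives

$$|E_0|\le4q\ln m+20\epsilon m.\tag{9}$$

Take $m_0$ large enough that $\ln^2m\ge\max(8C_1,32)$. Substituting (7) into (8) and solving for $q$, we obtain

$$q\ln m\le\frac{4|E_0|}{\ln^2m}+(8C_1+14)\epsilon m.$$

With (9), this yields $|E_0|\le\frac12|E_0|+C\epsilon m$, which proves part (ii). □
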